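# Reading an Arborescence from the Signs of a Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satya Jayadev, Narasimhan and Bhatt showed that an arborescence network can be recovered exactly, in polynomial time, from steady-state flows on its edges. We give a short proof based on one fact. In the matrix of the orthogonal projection onto the span of the data, an entry is positive precisely when its two edges lie on a common directed path. Sorting the rows by their number of positive entries then reveals the network. The proof is self-contained and uses no cutsets, spanning trees, pivoting or graph realization. It covers every arborescence and flows of either sign.

---

In many power, water and gas systems, the flow through each link is metered, while records of how the links are joined are incomplete. Conservation at the junctions imposes linear relations on the readings. The reconstruction problem asks for the network that lies behind these relations.

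Rajeswaran and Narasimhan [2] estimate the relations by principal component analysis (PCA), convert them to a fundamental cutset (f-cutset) matrix, and apply graph realization. This determines a network up to 2-isomorphism. Radial networks are recovered in [3] when the layer of each meter is known, and by a subset-sum search in [4]. The main theorem of Satya Jayadev, Narasimhan and Bhatt [1] is that an arborescence can be recovered exactly and in polynomial time from the flows alone. Their argument, which is the only earlier one we know for this statement, passes through four theorems and two corollaries. It learns some f-cutset matrix, moves to a particular spanning tree by exchanging branches and chords, and then realizes the resulting matrix as a graph.

The exchanges are needed because the first spanning tree is an arbitrary choice. We avoid that choice by working with the orthogonal projection onto the span of the data, which depends on no basis.

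This projection is classical. Its columns are the currents driven by a unit battery placed in one edge of a network of unit resistors [5, 6]. Duffin [7] showed that in series-parallel networks the directions of such currents depend only on the topology, and Theorem 1 below is an instance of that phenomenon. The same matrix is used to reconcile forecasts over a known hierarchy in [8], where its negative weights are remarked on. We also borrow the path-following device of flow decomposition [9], and the fact that a rooted tree can be read from its comparability graph by comparing degrees [10, 11]. What we add is the use of these ideas to reconstruct an unknown network. None of the cited results is assumed in the proofs.

The contributions are (i) a direct proof that the signs of the projection identify the ancestor-descendant pairs of edges, (ii) a deduction of the theorem of [1] by a single sort, with the one unavoidable ambiguity made explicit, and (iii) a bound of $O(e^2n_s)$ operations for $e$ edges and $n_s$ samples.

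## 1. Flows on Arborescences

An *arborescence* $G$ is a finite tree whose edges are directed away from one node, the *source*. A node without outgoing edges is a *sink*. The nodes other than the source and the sinks are *junctions*. Let $G$ have $e\ge1$ labelled edges and $m$ junctions.

A *flow* is a vector $\mathbf x\in\mathbb R^e$ whose entry on the edge entering each junction equals the sum of its entries on the edges leaving that junction. Entries may have either sign. The flows form a subspace $\mathcal V$. Its dimension is $e-m$, because the values on the $e-m$ edges entering sinks are free and determine the rest.

An edge $a$ is the *parent* of an edge $b$ if $b$ starts where $a$ ends. Ancestors, descendants and siblings of edges are defined accordingly. Two edges are *comparable* if they lie on a common directed path, that is, if they are equal or one is an ancestor of the other.

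Unless it is called directed, a *path* may cross each of its edges forward or backward, but it repeats no node. A *route* is a path neither of whose ends is a junction. Sending one unit along a route gives a flow $\mathbf g\in\mathcal V$, equal to $+1$ on the edges crossed forward, $-1$ on those crossed backward, and $0$ elsewhere.

No node has two incoming edges, so a path first climbs towards the source and then descends. Either part may be empty. If both are present, they use different outgoing edges of the turning node. This gives the following observation.

> **(A)** If a path crosses $a$ forward, then an edge of that path is comparable with $a$ if and only if it is crossed forward.

## 2. Problem Formulation and Approach

We are given an $e\times n_s$ matrix $\mathbf X$ whose columns are flows on an unknown arborescence $G$, and we must find $G$. We are not told $m$, nor which edges meet the source or the sinks.

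We assume that **the columns of $\mathbf X$ span $\mathcal V$**. The same assumption is made in [1], where $\mathbf X$ is taken to have $e-m$ non-zero singular values. It holds with probability one if $n_s\ge e-m$ and the sampled sink flows have a joint density.

One ambiguity is inherent in the problem. Call a maximal directed path whose interior nodes each have a single outgoing edge a *chain*. The chains partition the edges. Every flow is constant along a chain, so permuting the labels within a chain leaves $\mathcal V$ unchanged, and no method can determine their order. This case is not discussed in [1]. If every junction has at least two outgoing edges, each chain is a single edge and the ambiguity disappears.

Our approach is to compute the matrix
$$\mathbf P=\mathbf X\mathbf X^{+}$$
of the orthogonal projection onto $\mathcal V$, where $\mathbf X^+$ is the pseudoinverse, and to look only at which entries are positive.

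## 3. Network Reconstruction from the Projection

### A. Identifying comparable edges from data

**Theorem 1.** *For any edges $a$ and $b$, we have $P_{ab}>0$ if and only if $a$ and $b$ are comparable.*

**Proof.** Fix $a$ and let $\mathbf f\in\mathcal V$ be column $a$ of $\mathbf P$. Since $\mathbf P$ is symmetric and fixes every flow, we have $f_b=P_{ab}$ and
$$\langle \mathbf f,\mathbf g\rangle=g_a\qquad\text{for all }\mathbf g\in\mathcal V. \tag{1}$$
Taking for $\mathbf g$ the unit flow along a route through $a$ shows that $\mathbf f\neq\mathbf 0$. Taking $\mathbf g=\mathbf f$ then gives $f_a=\|\mathbf f\|^2>0$.

Give a step across an edge $b$ the *value* $f_b$ if it is forward and $-f_b$ if it is backward. By conservation, the values of the steps leaving a junction sum to zero, and so do those of the steps entering it. Call a path *good* if its values are non-negative and not all zero.

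*Claim: an edge of a good path is comparable with $a$ if and only if it is crossed forward.*

If a good path ends at a junction, the reverse of its last step leaves that junction with value $\le0$. Hence some other step leaves it with value $\ge0$, and we append that step. The start of the path can be extended in the same way. Since $G$ is a finite tree, we eventually obtain a good route. For its unit flow $\mathbf g$, the product $\langle\mathbf f,\mathbf g\rangle$ is the sum of its values, so (1) gives $g_a>0$. Thus the route crosses $a$ forward, and (A) proves the claim.

If $f_b>0$, the single forward step across $b$ is a good path, so $b$ is comparable with $a$. If $f_b<0$, the single backward step is a good path, so $b$ is not comparable with $a$.

It remains to show that $\mathbf f$ cannot vanish on an edge comparable with $a$. Suppose it does. Since $f_a>0$, a directed path containing both edges has a junction $w$ where an edge $c$ with $f_c=0$ meets an edge with non-zero flow. By conservation, some step entering $w$ and some step leaving $w$ have positive value, and neither uses $c$. Follow the first by $c$, and precede the second by $c$. These two good paths cross $c$ in opposite directions, which contradicts the claim. **Q.E.D.**

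### B. Recovering the arborescence

The closer an edge is to the source along a directed path, the more edges it is comparable with. This leads to the following procedure.

> **Algorithm 1: Arborescence from flows**
>
> **Input:** $\mathbf X$. **Output:** the parent of each edge.
>
> 1. Compute $\mathbf P=\mathbf X\mathbf X^+$.
> 2. Let $d(a)$ be the number of positive entries in row $a$. List the edges in non-increasing order of $d$, breaking ties arbitrarily.
> 3. For each edge $b$, take as its parent the last edge $a$ listed before $b$ with $P_{ab}>0$. If there is none, attach $b$ to the source.

**Theorem 2 (exact reconstruction).** *Let $G$ be any arborescence, and let the columns of $\mathbf X$ span its flow space. Algorithm 1 uses $O(e^2n_s)$ arithmetic operations and returns $G$, up to the order of the labels within each chain. In particular, its output is always isomorphic to $G$. If every junction has at least two outgoing edges, every edge label is also in its correct place.*

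**Proof.** Relabel each chain of $G$ so that its labels, read from top to bottom, occur in the order of the list. This changes neither $\mathcal V$ nor $\mathbf P$. We show that the output is exactly this network.

By Theorem 1, $d(a)$ counts the edges comparable with $a$. If $a$ is the parent of $b$, every edge comparable with $b$ is comparable with $a$. If $b$ has a sibling, that sibling is comparable with $a$ but not with $b$, so $d(a)>d(b)$. If $b$ has no sibling, then $a$ and $b$ lie in the same chain. In both cases $a$ is listed before $b$.

Thus every edge is listed after its ancestors and before its descendants. By Theorem 1, the edges $a$ listed before $b$ with $P_{ab}>0$ are therefore exactly the ancestors of $b$. The last of them is its parent, and there are none precisely when $b$ leaves the source. The operations are counted in Section 5. **Q.E.D.**

**Remark 1.** The meters need not be calibrated. Suppose that we observe $\mathbf D\mathbf X$, where $\mathbf D$ is an unknown diagonal matrix with positive entries $D_b$. Column $a$ of the projection onto $\mathbf D\mathcal V$ is $\mathbf D\mathbf f$ for some $\mathbf f\in\mathcal V$, and (1) becomes $\sum_b D_b^2f_bg_b=D_ag_a$. This still gives $f_a>0$, and $g_a>0$ for every good route. These were the only uses of (1), so both theorems hold unchanged.

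## 4. Illustrative Example

Take the eight-edge network used in [1]. Edge 1 leaves the source and feeds edges 2 and 6. Edge 2 feeds edges 3, 4 and 5, and edge 6 feeds edges 7 and 8. Every data matrix that spans its flow space gives

$$
\mathbf P=\frac1{29}\begin{bmatrix}
17&9&3&3&3&8&4&4\\
9&15&5&5&5&-6&-3&-3\\
3&5&21&-8&-8&-2&-1&-1\\
3&5&-8&21&-8&-2&-1&-1\\
3&5&-8&-8&21&-2&-1&-1\\
8&-6&-2&-2&-2&14&7&7\\
4&-3&-1&-1&-1&7&18&-11\\
4&-3&-1&-1&-1&7&-11&18
\end{bmatrix}.
$$

The rows have $8,5,3,3,3,4,3,3$ positive entries, so we may list the edges as $1,2,6,3,4,5,7,8$. Step 3 then returns the network:

| Edge $b$ | Earlier edges $a$ with $P_{ab}>0$ | Attached to |
|---|---|---|
| 1 | none | source |
| 2, 6 | 1 | edge 1 |
| 3, 4, 5 | 1, 2 | edge 2 |
| 7, 8 | 1, 6 | edge 6 |

## 5. Time Complexity

As in [1], we count arithmetic operations on noise-free data. Let $r=e-m$, so that $r\le\min(e,n_s)$. Apply Gram-Schmidt orthogonalization to the columns of $\mathbf X$, discarding zero vectors. This yields an orthogonal basis $\mathbf q_1,\dots,\mathbf q_r$ of $\mathcal V$ in $O(ern_s)$ operations. Forming
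$$\mathbf P=\sum_{i=1}^r\frac{\mathbf q_i\mathbf q_i^T}{\mathbf q_i^T\mathbf q_i}$$
takes $O(e^2r)$ more, and Steps 2 and 3 take $O(e^2)$. The total is $O(e^2n_s)$, using only rational operations and comparisons. The bounds stated in [1] add up to $O(e^2n_s+n_s^3+m^3e)$.

## 6. Noisy Measurements

For noisy data, [1] gives a procedure supported by simulations, without a recovery theorem. It estimates the conservation equations by PCA, row-reduces them, and rounds the result to a matrix $\mathbf C$ with entries in $\{0,\pm1\}$. When the rounding is correct, the rows of $\mathbf C$ form a basis of $\mathcal V^\perp$, and so
$$\mathbf P=\mathbf I-\mathbf C^T(\mathbf C\mathbf C^T)^{-1}\mathbf C$$
holds exactly. Steps 2 and 3 of Algorithm 1 then replace both the exchange stage and the realization stage of that procedure.

The rounding should be retained, because positive entries of $\mathbf P$ can be very small. Consider a directed source-to-sink path through $m$ junctions, with one extra sink edge at each junction. Let $\mathbf f$ be the column of $\mathbf P$ belonging to the source edge. Its entries are positive by Theorem 1. At any junction, apply (1) to the route that climbs the extra edge and descends the rest of the main path. This shows that the extra edge carries at least as much flow as the next edge of the main path. The flow on the main path is therefore at least halved at each junction, and its last value is at most $2^{-m}$.

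## 7. Discussion

The proof in [1] must show that its reduced matrix is independent of the estimated basis and that this matrix is an f-cutset matrix. It must also describe the signs in every cutset, steer the exchanges to the right spanning tree, and interpret the final cutsets. Here a single argument about one flow replaces these stages. Its only input from linear algebra is identity (1), the defining property of an orthogonal projection.

No generality is lost. The source may have several outgoing edges, junctions may have only one, and the layers are not known in advance. We also never compare the sizes of measured flows. Remark 1 of [1] suggests such a comparison as a shortcut for the exchange stage, but it can fail when sink flows have different signs.

Like the exact reconstruction theorem of [1], our result concerns arborescences. We add nothing to the treatment of general networks, up to 2-isomorphism, in [1, 2].

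## 8. Conclusions

The positive entries of the projection onto the flow data of an arborescence mark exactly the pairs of edges on a common directed path. Counting these entries orders the edges from the source downward and identifies each parent. This gives an elementary proof of exact polynomial-time reconstruction, which remains valid when each meter has an unknown positive gain.
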